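# A short proof of corrected error bounds for the circular Bernstein polynomial density estimator

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of the bias and mean squared error theorem of Carnicero, Wiper and Ausín for the circular Bernstein polynomial density estimator, in a corrected form. For a density with bounded second derivative, an order $k\ge3$, a sample of size $n$ and any admissible choice of origin, the pointwise root mean squared error is shown to be $O(1/k+\sqrt{k/n})$, with explicit constants. This gives the mean squared error rate $n^{-2/3}$ when $k\sim n^{1/3}$. Two examples show that the theorem as originally printed is false: its bias constant, its range of $k$ and its asymptotic equality all have to be changed.

## 1. Introduction

Directions and times of day are naturally recorded on a circle, and an estimate of their density should be periodic. Several polynomial estimators have this property, see e.g. Binette and Guillotte (2018) for de la Vallée Poussin mixtures and Klar et al. (2024) for Fejér polynomials. Carnicero, Wiper and Ausín (2018), henceforth CWA, cut the circle at an origin chosen from the data, apply the Bernstein estimator of Vitale (1975), and average its first and last weights.

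Let $\hat c$ be their estimator of order $k$, based on $n$ observations from a density $f$, and let $\|\cdot\|$ be the supremum norm. Their main result, Theorem 3.7, asserts that for any admissible choice of origin, as $k,n\to\infty$,

$$
|E\hat c(\theta)-f(\theta)|\le \frac1{4\pi k}\Big(\|f'\|+\frac14\|f''\|\Big)+o\Big(\frac1k\Big)\qquad\text{if }k\le\sqrt n, \tag{1.1}
$$

$$
E\big(\hat c(\theta)-f(\theta)\big)^2=f(\theta)\,n^{-2/3}+o(n^{-2/3})\qquad\text{if }k\sim n^{1/3}. \tag{1.2}
$$

The last condition is printed as $kn^{1/3}\to1$, an evident misprint. We know of no proof other than the original one.

Neither assertion can be proved as it stands, because both are false. A change of scale is missing from (1.1), and the squared bias is missing from (1.2). More seriously, Lemma 3.5 of CWA conditions on the origin and then treats the empirical weights as unbiased, although the origin is chosen using those weights.

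In this paper, for bounded $f''$ and $k\ge3$, we prove one finite sample inequality that holds for every admissible choice of origin. It gives the rate in (1.2) as an upper bound. It also gives (1.1), correctly scaled, for $k=o(n^{1/3})$, and we show that this range cannot be enlarged.

Two observations make the proof short. Firstly, the first and last weights at an admissible origin are almost surely *exactly* equal. The averaging therefore does nothing, and the analysis of its effect in CWA (Definition 3.1, Lemma 3.3 and Corollary 3.4) is not needed. Secondly, for every origin, the estimator at $\theta$ is an average of empirical densities of arcs around $\theta$. Its random error is thus bounded by a single quantity that does not involve the origin. Apart from Taylor's theorem, the main proof then uses only symmetrization and Doob's inequality.

These observations have precedents. The first sharpens the intermediate value argument in Lemma 3.2 of CWA. The second uses the representation of unimodal densities as mixtures of uniform ones, due to Khinchin (1938). It is an empirical version of the domination of Bernstein–Kantorovich polynomials by the Hardy–Littlewood maximal function, see Lorentz (1986), Chapter 2. Handling a data-driven parameter through a uniform bound is also standard, see e.g. Einmahl and Mason (2005).

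Section 2 gives two deterministic bounds, Section 3 proves the theorem, and Section 4 contains the counterexamples. Section 5 concludes.

## 2. Bernstein polynomial approximations as averages over arcs

Angles are taken modulo $2\pi$. Let $\theta_1,\dots,\theta_n$ be independent with law $P$ and periodic density $f$. Unless stated otherwise, $f$ has a bounded second derivative. Write $P_n$ for the empirical measure and $\Delta=P_n-P$. Throughout, $k\ge3$ and $h=2\pi/k$.

Fix a point $\theta$. Given an origin $\nu$, write $\theta=\nu+2\pi x$ with $0\le x<1$. For $j=0,\dots,k-1$, set

$$
I_j=(\nu+jh,\ \nu+(j+1)h],\qquad p_j=\binom{k-1}{j}x^j(1-x)^{k-1-j}.
$$

Then $K^\nu=h^{-1}\sum_j p_j\mathbf 1_{I_j}$ is a probability density on the circle. Since $kp_j$ is the beta density with parameters $j+1$ and $k-j$, evaluated at $x$, the Bernstein approximation and the Vitale estimator with origin $\nu$ are

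$$
b^\nu(\theta)=\int K^\nu\,dP,\qquad \hat b^\nu(\theta)=\int K^\nu\,dP_n .
$$

These are (2.6) and (3.3) of CWA, written as functions of the unshifted angle.

The first lemma is essentially a bound of Floater (2005), transferred to the circle. It follows directly from two moments.

**2.1. Lemma.** *For every origin $\nu$,*

$$
|b^\nu(\theta)-f(\theta)|\le \frac{D(\theta)}k,\qquad\text{where } D(\theta)=\pi|f'(\theta)|+\frac{\pi^2}2\|f''\|.
$$

*Proof.* Let $J$ be binomial with parameters $k-1$ and $x$, let $U$ be an independent uniform variable on $(0,1)$, and put $Y=J+U-kx$. Then

$$
b^\nu(\theta)=Ef(\theta+hY),\qquad EY=\tfrac12-x,\qquad EY^2=(k-2)x(1-x)+\tfrac13\le\tfrac k4 . \tag{2.1}
$$

By Taylor's theorem, the error is at most $\frac h2|f'(\theta)|+\frac{h^2k}8\|f''\|=D(\theta)/k$. $\square$

Now define

$$
S_h(\theta)=\sup\Big\{\frac{|\Delta(I)|}{|I|}\ :\ I=(\theta-a,\theta+b],\quad a,b\ge0,\quad h\le a+b\le2\pi\Big\}, \tag{2.2}
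$$

where $|I|$ is the length of $I$.

**2.2. Lemma.** *For every law $P$, every sample and every origin $\nu$,*

$$
|\hat b^\nu(\theta)-b^\nu(\theta)|\le S_h(\theta).
$$

*Proof.* For $x>0$, the ratio $p_j/p_{j-1}=(k-j)x/(j(1-x))$ is at least one exactly when $j\le kx$. Thus $p_j$ rises until $m=\lfloor kx\rfloor$ and falls afterwards, which is also true for $x=0$. The point $\theta$ lies in the closure of $I_m$. Hence every nonempty level set $L_t=\{K^\nu>t\}$, $t>0$, is one of the arcs in (2.2), and

$$
\Big|\int K^\nu d\Delta\Big|=\Big|\int_0^\infty\Delta(L_t)\,dt\Big|\le S_h(\theta)\int_0^\infty|L_t|\,dt=S_h(\theta).\qquad\square
$$

## 3. Estimation with an origin chosen from the data

The difference between the first and last empirical weights is

$$
d(\nu)=P_n(\nu,\nu+h]-P_n(\nu-h,\nu].
$$

An *admissible rule* is a measurable function $\hat\nu$ of the sample that minimizes $|d|$. The estimator $\hat c$ of CWA is $\hat b^{\hat\nu}$ with each of the weights $P_n(I_0)$ and $P_n(I_{k-1})$ replaced by their average.

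**3.1. Lemma.** *For $k\ge3$, almost surely, $d$ has a zero in $(u,v)$ whenever $u<v$ and $d(u)<0<d(v)$. Consequently, $d(\hat\nu)=0$ and $\hat c=\hat b^{\hat\nu}$ almost surely, for every admissible rule.*

*Proof.* The function $nd$ is a right-continuous, integer valued step function. As $\nu$ increases, the observation $\theta_i$ produces jumps $+1,-2,+1$ at $\theta_i-h,\ \theta_i,\ \theta_i+h$. Since $k\ge3$, these $3n$ points of the circle are almost surely distinct. So $nd$ rises only by unit steps and cannot skip zero on the way up.

Finally, $d$ is periodic with integral zero. It therefore either vanishes identically or passes from a negative value to a positive one. $\square$

### 3.1. Asymptotic properties

It remains to bound $S_h$. Let $\varepsilon_1,\varepsilon_2,\dots$ be independent fair signs, independent of the sample. We use two textbook inequalities, valid for $q>1$ and a family of arcs $\mathcal I$:

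$$
E\sup_{I\in\mathcal I}|\Delta(I)|^q\le 2^q\,E\sup_{I\in\mathcal I}\Big|\frac1n\sum_{i=1}^n\varepsilon_i\mathbf 1_I(\theta_i)\Big|^q, \tag{3.1}
$$

$$
E\max_{m\le N}\Big|\sum_{i=1}^m\varepsilon_i\Big|^q\le\Big(\frac q{q-1}\Big)^qE\Big|\sum_{i=1}^N\varepsilon_i\Big|^q . \tag{3.2}
$$

The first is symmetrization, see van der Vaart and Wellner (1996), Lemma 2.3.1. The second is Doob's inequality for the simple random walk.

Let $\bar f(r)$ be the mean of $f$ over $[\theta-r,\theta+r]$, and put

$$
f_h(\theta)=\int_1^\infty \bar f(hs)\,s^{-2}\,ds .
$$

Then $f_h(\theta)\le\|f\|$. For continuous $f$, dominated convergence gives $f_h(\theta)\to f(\theta)$ as $h\to0$.

**3.2. Lemma.** *For any bounded density $f$ and any $h\in(0,2\pi]$,*

$$
E\,S_h(\theta)^2\le \frac{128\,f_h(\theta)}{nh}.
$$

*For $h=2\pi/k$, this is at most $25kf_h(\theta)/n$.*

*Proof.* Let $M_+(r)$ and $M_-(r)$ be the suprema of $|\Delta(\theta,\theta+t]|$ and $|\Delta(\theta-t,\theta]|$ over $0\le t\le\min(r,2\pi)$. Each of these two families of arcs is nested. Given the sample, the sums in (3.1) therefore form a simple random walk, whose length $N_\pm$ is the number of observations in the largest arc. Taking $q=2$ in (3.1) and (3.2) gives

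$$
E\big[M_+(r)^2+M_-(r)^2\big]\le\frac{16\,E[N_++N_-]}{n^2}\le\frac{32\,r\bar f(r)}n .
$$

For an arc $I$ in (2.2) and any $r\ge|I|$, we have $\Delta(I)^2\le2M_+(r)^2+2M_-(r)^2$. Since $|I|^{-2}=\int_{|I|}^\infty2r^{-3}dr$ and $|I|\ge h$, it follows that

$$
S_h(\theta)^2\le4\int_h^\infty\big[M_+(r)^2+M_-(r)^2\big]\,r^{-3}\,dr .
$$

Take expectations and substitute $r=hs$. $\square$

We can now give the corrected form of Theorem 3.7 of CWA.

**3.3. Theorem.** *Let $f$ have a bounded second derivative. For all $k\ge3$, $n\ge1$ and $\theta$, and every admissible rule,*

$$
\Big(E\big(\hat c(\theta)-f(\theta)\big)^2\Big)^{1/2}\le\frac{D(\theta)}k+5\sqrt{\frac{k\,f_h(\theta)}n}. \tag{3.3}
$$

*The same bound holds for $|E\hat c(\theta)-f(\theta)|$. In particular, as $k,n\to\infty$,*

$$
|E\hat c(\theta)-f(\theta)|\le\frac\pi k\Big(\|f'\|+\frac\pi2\|f''\|\Big)+o\Big(\frac1k\Big)\qquad\text{if }k=o(n^{1/3}), \tag{3.4}
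$$

$$
E\big(\hat c(\theta)-f(\theta)\big)^2\le\Big(D(\theta)+5\sqrt{f(\theta)}\Big)^2n^{-2/3}+o(n^{-2/3})\qquad\text{if }k\sim n^{1/3}. \tag{3.5}
$$

*Proof.* Lemmas 2.1 and 2.2 hold for all origins at once. By Lemma 3.1, therefore,

$$
|\hat c(\theta)-f(\theta)|\le D(\theta)/k+S_h(\theta)\quad\text{almost surely.} \tag{3.6}
$$

Taking $L^2$ norms and applying Lemma 3.2 gives (3.3). The bias is at most the root mean squared error, and (3.4) and (3.5) follow by substituting for $k$. $\square$

Two comments may help in comparing this with the original. Firstly, let $g(x)=2\pi f(2\pi x)$ be the density rescaled to $[0,1]$. The leading term of (3.4) is $(\|g'\|+\frac14\|g''\|)/(4\pi k)$, which is that of (1.1) with $g$ in place of $f$.

Secondly, suppose that $f''$ is only assumed finite at each point. The proof is then unchanged if $\|f''\|$ is replaced by the finite number $\sup_{t\ne0}2|f(\theta+t)-f(\theta)-tf'(\theta)|/t^2$.

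### 3.2. The constant in the random term

The proof of the theorem is now complete. With a limit theorem, one can also recover the constant $f(\theta)$ of (1.2), as an upper bound for the random part of the error.

We use the local form of Donsker's theorem, see van der Vaart (1998), Section 19.5. Suppose that $f$ is continuous, $h\to0$ and $nh\to\infty$. Then, for fixed $R$, the process

$$
\sqrt{n/h}\,\big(\Delta(\theta-th,\theta],\ \Delta(\theta,\theta+th]\big),\qquad 0\le t\le R,
$$

converges weakly in the uniform norm to $\sqrt{f(\theta)}\,(W_1,W_2)$, where $W_1,W_2$ are independent standard Brownian motions.

**3.4. Proposition.** *If $k\to\infty$ and $k/n\to0$, then $\limsup\,(n/k)\,E\,S_h(\theta)^2\le0.99f(\theta)$. Hence, by (3.6), the factor $5$ in (3.5) can be replaced by $1$.*

*Proof.* Let $T=\sup|W_1(a)+W_2(b)|/(a+b)$, taken over $a,b\ge0$ with $a+b\ge1$. For $\lambda>0$, the variables $\xi_i=\sup_t(W_i(t)-\lambda t/2)$ are independent and exponential with rate $\lambda$. If $W_1(a)+W_2(b)>\lambda(a+b)$ and $a+b\ge1$, then $\xi_1+\xi_2>\lambda/2$. Putting $u=\lambda^2/2$ and allowing for both signs, we get $\Pr(T^2>2u)\le2(1+u)e^{-u}$. Thus

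$$
ET^2\le4+4\int_2^\infty(1+u)e^{-u}\,du=4+16e^{-2}<0.99\cdot2\pi .
$$

Fix $R>1$, and let $T_n$ be $\sqrt{nh}$ times the supremum (2.2) restricted to $|I|\le Rh$. Lemma 3.2, with $Rh$ in place of $h$, gives

$$
nh\,E\,S_h(\theta)^2\le ET_n^2+128\|f\|/R .
$$

By (3.1) and (3.2) with $q=4$, we have $EM_\pm(Rh)^4=O(E[N_\pm^2]/n^4)=O(h^2/n^2)$. So $ET_n^4$ is bounded, and weak convergence gives $\limsup ET_n^2\le f(\theta)ET^2$. Let $R\to\infty$ and recall that $nh=2\pi n/k$. $\square$

## 4. Examples

The following examples show that the changes made to (1.1) and (1.2) are necessary.

### 4.1. The printed constants

**4.1. Proposition.** *Let $f(\theta)=\pi^{-1}\sin^2\theta$, and let $k\to\infty$ with $k=O(n^{1/3})$. For every admissible rule,*

$$
E\hat c(0)+E\hat c(\pi)\ge(\pi+o(1))/k .
$$

*Consequently, (1.1) fails at one or both of the points $0$ and $\pi$. So does (1.2), when $k\sim n^{1/3}$.*

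*Proof.* The variable $Y$ in (2.1) differs from a centred binomial variable by at most one, so $EY^4=O(k^2)$ uniformly in $x$. As $\sin^2t\ge t^2-t^4/3$, for $\theta\in\{0,\pi\}$ we obtain

$$
b^\nu(\theta)\ge\frac{4\pi}k\,x(1-x)-O(k^{-2}),
$$

uniformly in $\nu$. For any origin, the values of $x$ at these two points are $y$ and $y+\frac12$, for some $y\in[0,\frac12)$. The two values of $x(1-x)$ sum to $\frac14+y(1-2y)\ge\frac14$.

Since $f(0)=f(\pi)=0$, Lemma 3.2 gives $ES_h(\theta)=o(\sqrt{k/n})=o(1/k)$ at both points. The lower bound now follows from Lemmas 2.2 and 3.1. In contrast, (1.1) would bound the same sum by $(3/(4\pi^2)+o(1))/k$, and (1.2) would make it $o(1/k)$. $\square$

The equality (1.2) can also fail in the other direction. For the uniform density, $D=0$, and Proposition 3.4 bounds the mean squared error by $(0.99f(\theta)+o(1))n^{-2/3}$ for every admissible rule.

### 4.2. The bias caused by choosing the origin

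**4.2. Proposition.** *Let $f=1/(2\pi)$, $k\to\infty$ and $k/n\to0$. There are an absolute constant $\gamma>0$ and, for all large $n$, an admissible rule such that*

$$
|E\hat c(0)-f(0)|\ge\gamma\sqrt{k/n}.
$$

*Proof.* Let $\nu_0$ and $\nu_\pi$ be the first zeros of $d$ at or after $-h$ and $\pi-h$ respectively, and put $V=\hat b^{\nu_\pi}(0)-\hat b^{\nu_0}(0)$. One admissible rule always chooses $\nu_0$. Another chooses $\nu_\pi$ if $V>0$, and $\nu_0$ otherwise. The means of the two estimators differ by $E\max(V,0)$, so it suffices to bound this below by a constant multiple of $\sqrt{k/n}$. We use a change of measure, as in Le Cam's two point method.

Set

$$
\delta=100\sqrt{k/n},\qquad H=(-h,h]\cup(\pi-h,\pi+h],\qquad \varphi=\frac1{2\pi}+\delta\Big(\frac4k-\mathbf 1_H\Big).
$$

For large $n$, the function $\varphi$ is a density bounded by one. Let $Q$ be its law, and define $S_h^Q$ by (2.2) with $P_n-Q$ in place of $\Delta$. Let $\mathcal E$ be the set of samples for which $S_h^Q(0)$ and $S_h^Q(\pi)$ are both at most $\delta/10$.

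By Lemma 3.2 and Markov's inequality, $Q^n(\mathcal E)\ge\frac12$. The Cauchy–Schwarz inequality then gives

$$
\tfrac14\le P^n(\mathcal E)\Big(2\pi\int_0^{2\pi}\varphi^2\Big)^n\le P^n(\mathcal E)\,(1+8\pi h\delta^2)^n\le P^n(\mathcal E)\,e^{(400\pi)^2}.
$$

It is therefore enough to show that $V\ge\delta/10$ almost surely on $\mathcal E$.

Write $d(h)=P_n(0,2h]-2P_n(0,h]$. With $Q$ in place of $P_n$, this expression equals $\delta h$. So on $\mathcal E$ we have $d(h)\ge\delta h-4hS_h^Q(0)>0$, and similarly $d(-h)<0$. Lemma 3.1 gives $|\nu_0|<h$. The same argument at $\pi$ gives $|\nu_\pi-\pi|<h$.

Now consider the two kernels at $\theta=0$. If $\nu_0\le0$, the first arc $I_0$ of $K^{\nu_0}$ lies in $H$ and has mass at least $(1-1/k)^{k-1}\ge e^{-1}$. If $\nu_0>0$, the same is true of its last arc. For the origin $\nu_\pi$ we have $|x-\frac12|<1/k$, so $\int_HK^{\nu_\pi}\le4\max_jp_j=O(k^{-1/2})$. By Lemma 2.2 applied to $Q$, on $\mathcal E$ and for large $n$,

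$$
V\ge\delta\int_H\big(K^{\nu_0}-K^{\nu_\pi}\big)-2S_h^Q(0)\ge\delta\Big(e^{-1}-O(k^{-1/2})-\frac15\Big)\ge\frac\delta{10}.\qquad\square
$$

For the uniform density, both (1.1) and (3.4) say that the bias is $o(1/k)$. Hence, among sequences $k\to\infty$ with $k\le\sqrt n$, the bound in (3.4) holds for all the densities and rules of Theorem 3.3 if and only if $k=o(n^{1/3})$. The example also shows that the rate in (3.5) cannot be improved for arbitrary admissible rules.

## 5. Conclusions

For $k\ge3$ and bounded $f''$, the error analysis of the circular Bernstein estimator reduces to inequality (3.6), whose right-hand side does not involve the origin. This establishes the rate $n^{-2/3}$ claimed by CWA, together with the corrected bias bound on the largest possible range of $k$.

The rule in Proposition 4.2 is deliberately unfavourable. We have not determined whether a particular rule, such as the pseudo-likelihood rule suggested by CWA, satisfies (3.4) for larger $k$ or achieves a faster rate.
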